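\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\mathsf m}

\title{Asymptotic Self-Inversive Symmetry of the Periodic-Orbit Determinant for Analytic Kicked Anosov Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characteristic polynomial of a unitary $N\times N$ matrix is self-inversive. Periodic-orbit quantization assumes that this symmetry survives when the traces are replaced by Gutzwiller's sums, so that long orbits repeat the information carried by short ones. We prove this, asymptotically and in mean square, for the nonlinear torus maps $q_{t+1}+q_{t-1}=W'(q_t)$ with $W$ real-analytic, $W''>2$ and $N$ even. The relative error is $N^{-1+\eps}$, and there is no average over the map or over $N$. We deduce the Riemann--Siegel lookalike formula for these maps. The orbits of period at most $N/2$ give, with the same relative error in norm on the unit circle, the characteristic polynomial of a unitary quantization within $O(1/N)$ of the standard one. The phase of the symmetry is computed. For weak nonlinear kicks it differs by a nonzero constant from the phase of the standard quantum determinant. Under two further hypotheses of random matrix type, which we do not prove, almost all roots of the symmetrized polynomial lie on the unit circle.
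\end{abstract}

\section{Introduction}

The spectrum of a quantum map with $N$ states is given by the roots of a polynomial of degree $N$. For a chaotic map, the trace formula approximates its coefficient $a_k$ by a sum over pseudo-orbits, that is, collections of periodic orbits of total period $k$. Unitarity makes the exact polynomial self-inversive: $a_{N-k}=e^{i\Theta}\bar a_k$. Nothing in the periodic-orbit expression displays this symmetry. It would equate a sum over exponentially many long pseudo-orbits with a sum over far fewer short ones.

Berry and Keating \cite{bk} proposed that such a relation holds nevertheless, and called it resurgence. It leads to an analogue of the Riemann--Siegel formula, in which only orbits up to half the Heisenberg time appear. Related derivations were given in \cite{keat,bogo,ds}, and \cite{ms} is a recent review. These derivations are formal, since they use the trace formula at times of order $N$ without control of the error. Tests on particular systems \cite{sv,bo,olt} show that the effect of imposing the symmetry depends on the system.

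Bogomolny, Bohigas and Leb{\oe}uf \cite{bbl} isolated the difficulty. Approximate coefficients need not have the correlations that unitarity requires, and so roots leave the unit circle ${\cal C}$. They imposed the self-inversive symmetry by hand on independent Gaussian coefficients of equal variance, and found that a fraction $1/\sqrt3$ of the roots then lies on ${\cal C}$. This leaves open whether the actual periodic-orbit coefficients of a chaotic map have the symmetry.

For linear cat maps they do, because the trace formula is exact \cite{kcat}. For nonlinear Anosov maps, Faure \cite{f1} justified the trace formula, with corrections, up to any multiple of $\log N$ (see also \cite{moy}). The work closest to ours is that of Faure and Tsujii \cite{ft}; for geodesic flows see \cite{wave}. They showed that the periodic-orbit sums are the traces of the powers of a finite matrix, up to a remainder which decays exponentially with the period. The eigenvalues of that matrix approach ${\cal C}$ as $N\to\infty$. This does not give the symmetry, for two reasons. A radial displacement $c/N$ of the roots already changes $|a_N|$ by a factor $e^c$. Also, the remainder multiplies the determinant by a function which was not known to be close to one. We know of no earlier proof of resurgence for a nonlinear Anosov map.

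Here we give a proof for real-analytic kicked maps of the torus with a uniformly convex action, and even $N$. The nonlinearity is fixed and need not be small. The symmetry is obtained in mean square, with relative error $N^{-1+\eps}$. Under an explicit pinching condition it is also obtained for each fixed $k$.

In Section 2 we define the maps and their periodic-orbit determinant. Section 3 states the results. Besides the symmetry, they include the formula with orbits of period at most $N/2$, the value of the phase $\Theta$, and a conditional result on the roots lying on ${\cal C}$.

Section 4 contains the main argument. We write the periodic-orbit sums exactly as traces of the quantum map coupled to an auxiliary system, and then eliminate that system. This splitting into a quantum and a transverse factor is inspired by \cite{f2,ft}. The elimination leaves an interaction whose memory decays like the inverse of the classical expansion factor. Commutators grow like the expansion factor itself. The two effects compensate, and this controls the loss of unitarity beyond the Ehrenfest time. The supporting computations are in three appendices.

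\section{Periodic Orbits of Kicked Maps}

Write $e(x)=\exp(2\pi ix)$ and $\T=\R/\Z$. Let $K\ge3$ be an integer and $V$ a real-valued analytic function on $\T$. Throughout the paper we assume
\begin{equation}\label{hyp}
W(q)=\tfrac12Kq^2+V(q),\qquad w=W''>2,\qquad N\ \hbox{even}.
\end{equation}
We put $\hbar=1/(2\pi N)$ and define $\lambda>1$ by $\lambda+1/\lambda=\min w$. The map
\begin{equation}
f(q,p)=(W'(q)-p,\,q),\qquad Df=\sm(w(q)),\qquad \sm(w)=\begin{pmatrix}w&-1\\1&0\end{pmatrix},
\end{equation}
preserves the area of $\T^2$ and is Anosov, by the usual cone criterion. The orbit of a point is written $(q_t,q_{t-1})$. These are the perturbed cat maps of \cite{bo,bok}.

For $x\in\R^L$, with indices modulo $L$, let
$$
S(x)=\sum_t\,[\,W(x_t)-x_tx_{t+1}\,].
$$
This function is uniformly convex, so $\nabla S$ is a diffeomorphism of $\R^L$. The fixed points of $f^L$ correspond to the $x\in\T^L$ with $\nabla S(x)\in\Z^L$. Hill's formula \cite{mm},
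\begin{equation}\label{hill}
\det S''(x)=\tr\,[\sm(w(x_L))\cdots\sm(w(x_1))]-2,
\end{equation}
holds for all $x$. At a periodic point it gives $\det S''=|\det(1-Df^L)|$. Gutzwiller's sums and their determinant are
\begin{equation}\label{gutz}
M_L=\sum_{x\in\T^L,\ \nabla S(x)\in\Z^L}\frac{e\big(N[S(x)-x\cdot\nabla S(x)]\big)}{\sqrt{\det S''(x)}},\qquad
Z(z)=\exp\Big(-\sum_{L\ge1}\frac{M_Lz^L}{L}\Big)=\sum_{k\ge0}a_kz^k .
\end{equation}
The phases do not depend on the lift of $x$, because $N$ is even. We have $a_0=1$ and $ka_k=-\sum_{j=1}^kM_ja_{k-j}$. Thus $a_k$ is a finite classical expression involving periods at most $k$. (Our index $k$ is the index $N-k$ of \cite{bbl}.)

The standard quantization of $f$ is the unitary matrix
\begin{equation}\label{U}
U(q',q)=(iN)^{-1/2}\,e\big(N[W(q)-qq']\big),\qquad q,q'\in N^{-1}\Z/\Z .
\end{equation}
For fixed $L$, $M_L$ is the leading stationary phase approximation to $\Tr U^L$.

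To measure expansion, let $\Lambda(q_1,\dots,q_n)$ be the determinant of the tridiagonal matrix with diagonal $w(q_1),\dots,w(q_n)$ and neighbouring entries $-1$. The empty determinant is one. By the three-term recurrence, removing the first or the last variable divides $\Lambda$ by a number between $\lambda$ and $\max w$. Expanding across one bond then gives
\begin{equation}\label{Lam}
\Lambda(q_1,\dots,q_n)\ge\lambda^n,\qquad
1-\lambda^{-2}\le\frac{\Lambda(q_1,\dots,q_n)}{\Lambda(q_1,\dots,q_j)\,\Lambda(q_{j+1},\dots,q_n)}\le1 .
\end{equation}
Up to sign, the entries of a product of matrices $\sm$ are the determinants $\Lambda$ with none, one or both of the end variables removed. So the product has norm at most $C\Lambda$. Also $\det S''\ge\Lambda/C$, since $\det S''$ is at least $(1-\lambda^{-2})\Lambda-2$ and at least $\lambda^L+\lambda^{-L}-2$. Constants $C$ never depend on $N$ or on the length of a sequence.

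\section{The Self-Inversive Symmetry}

\subsection{The symmetry of the coefficients}

For a point of $\T^2$, let $G_{st}$ be the inverse of the doubly infinite tridiagonal matrix with diagonal $w(q_t)$ and neighbouring entries $-1$. It decays exponentially in $|s-t|$. Define the classical constant
\begin{equation}\label{kappa}
\kappa=\int_{\T^2}\Big\{\frac18\,w''(q_0)G_{00}^2-\sum_{t\in\Z}w'(q_0)w'(q_t)\Big[\frac1{12}G_{0t}^3+\frac18G_{00}G_{0t}G_{tt}\Big]\Big\}\,dq\,dp
\end{equation}
and the phase
\begin{equation}\label{Theta}
\Theta=2\pi\Big[N^2\!\int_\T V+\frac{K(N-1)(2N-1)}{12}-\frac{3N^2-4N+2}{8}\Big]+\frac{\kappa}{2\pi}.
\end{equation}

\begin{theorem}\label{t1}
Assume (\ref{hyp}), and fix $\eps>0$ and $1<r<\lambda$. The following holds for all sufficiently large even $N$.

(i) The periodic-orbit coefficients satisfy
\begin{equation}\label{main}
\sum_{k=0}^N\big|a_{N-k}-e^{i\Theta}\bar a_k\big|^2+\sum_{k>N}|a_k|^2\ \le\ N^{-2+\eps}\sum_{k=0}^{N/2}|a_k|^2 .
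\end{equation}

(ii) The series $Z$ converges for $|z|\le r$ and has exactly $N$ zeros there, all within $N^{-2+\eps}$ of ${\cal C}$. On $|z|=r$,
\begin{equation}\label{fe}
Z(z)=e^{i\Theta}z^N\,\overline{Z(1/\bar z)}\,\Big[1+O\big(N^{-1+\log r/\log\lambda+\eps}\big)\Big].
\end{equation}

(iii) Suppose in addition that $(\min w)^2>K+2$. Then there is $c>0$ such that, for each fixed integer $k$,
$$
a_{N-k}=e^{i\Theta}\bar a_k+O(N^{-c}),
$$
where $a_k=0$ for $k<0$.
\end{theorem}

No quantum object appears in this theorem. It is a statement about correlations between classical actions. For instance, (iii) says that the sum $a_N$, over exponentially many pseudo-orbits of total period $N$, has modulus tending to one and the argument (\ref{Theta}).

\subsection{Orbits up to half the Heisenberg time}

The prescription of \cite{bk,bogo,bbl} is to compute half of the coefficients and obtain the others by symmetry. It gives the self-inversive polynomial
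\begin{equation}\label{P}
P(z)={\sum_{k=0}^{N/2}}{}'\,\big(a_kz^k+e^{i\Theta}\bar a_kz^{N-k}\big),
\end{equation}
where the prime halves the term $k=N/2$. Let $\|\cdot\|_s$ be the $L^s$ norm for the uniform probability on ${\cal C}$.

\begin{theorem}\label{t2}
Assume (\ref{hyp}). For large even $N$ there are Hermitian matrices $H$, with norms bounded independently of $N$, which have the following property. Put
$$
\widehat U=e^{i\hbar H}U,\qquad \Delta(z)=\det(1-z\widehat U).
$$
For every $\eps>0$, all sufficiently large even $N$ and all $1\le s\le\infty$,
\begin{equation}\label{rs}
\|P-\Delta\|_s+\|Z-\Delta\|_s\le N^{-1+\eps}\,\|\Delta\|_s .
\end{equation}
\end{theorem}

The unitary matrix $\widehat U$ differs from $U$ by $O(\hbar)$. It therefore obeys the same correspondence principle (\ref{egorov}), and is a quantization of $f$ in the usual sense. The matrix $H$ is constructed in Section 4.3.

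\subsection{The phase}

One might expect $e^{i\Theta}$ to be the determinant of $U$. In general it is not.

\begin{proposition}\label{p3}
Under (\ref{hyp}), $e^{i\Theta}=e^{i\kappa/2\pi}\det U+O(e^{-cN})$ for some $c>0$. If $V$ is replaced by $gV$, then as $g\to0$
\begin{equation}\label{weak}
\kappa=\frac{g^2}{24\,(K^2-4)^{3/2}}\int_\T V'''(q)^2\,dq+o(g^2).
\end{equation}
\end{proposition}

The proof is in Appendix C. Take $V$ nonconstant and $g\ne0$ small but fixed, so that $e^{i\kappa/2\pi}\ne1$. If $\det U$ is used in place of $e^{i\Theta}$, the first sum in (\ref{main}) becomes asymptotic to $|1-e^{i\kappa/2\pi}|^2\sum_k|a_k|^2$. The symmetry with that phase is therefore false, however large $N$ is. For the same reason $\widehat U$ cannot be replaced by $U$ in Theorem \ref{t2}.

\subsection{The roots lying on ${\cal C}$}

The error in (\ref{rs}) is relative to the norm of $\Delta$. To locate individual roots one must also know that $|\Delta|$ is rarely much smaller than its norm.

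\begin{corollary}\label{c4}
Assume (\ref{hyp}). Suppose that, along some sequence of even $N$,

(H1) for some $\alpha<1$, the part of ${\cal C}$ where $|\Delta|<N^{-\alpha}\|\Delta\|_1$ has measure $o(1)$;

(H2) whenever $\delta_N\to0$, only $o(N)$ spacings between eigenphases of $\widehat U$ are below $\delta_N/N$.

\noindent Then $N-o(N)$ roots of $P$ lie exactly on ${\cal C}$, each within $o(1/N)$ of a different root of $\Delta$.
\end{corollary}

\noindent{\it Proof.} On ${\cal C}$, both $z^{-N/2}P$ and $z^{-N/2}\Delta$ are real up to constant phases. By Proposition \ref{p7} below, these phases agree within $N^{-1+\eps}$. By (\ref{rs}) with $s=1$ and (H1), the two real functions have the same sign outside a set of measure at most $\delta_N^2$, for some $\delta_N\to0$.

By (H2), all but $o(N)$ roots of $\Delta$ are at distance at least $2\delta_N/N$ from the others. Attach to each of them the two adjacent arcs of length $\delta_N/N$. Only $O(N\delta_N)$ of these disjoint arcs can lie inside the exceptional set. For every remaining root, the real function associated with $P$ takes opposite signs at points of the two arcs. \hfill$\Box$

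\medskip
Both hypotheses agree with random matrix theory. For the circular orthogonal ensemble the mean of $|\Delta|$ is of order $N^{1/2}$, while its typical value is $N^{o(1)}$ \cite{ks}. Any $\alpha>1/2$ is then admissible. We do not prove (H1) or (H2) for the maps (\ref{hyp}).

\section{Proof of the Symmetry}

\subsection{An exact formula for the periodic-orbit sums}

An operator-valued function $B(q)$ acts on $\C^N\otimes{\cal H}$ by multiplication in $q$, and $U$ acts on the first factor. We write $\tr$ for the trace on ${\cal H}$, and $\Tr$ for traces which include $\C^N$. From (\ref{U}),
\begin{equation}\label{path}
\Tr\,(UB_L\cdots UB_1)=(iN)^{-L/2}\sum_{q\in(N^{-1}\Z/\Z)^L}e(NS(q))\,\tr\,[B_L(q_L)\cdots B_1(q_1)] .
\end{equation}
For a function $\sigma$ on $\T^n$, let $\langle\sigma\rangle$ be the mean of $\sigma(q_0,\dots,q_{n-1})$ over initial points in $\T^2$.

\begin{lemma}\label{l5}
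There are operators $T_h(q)$ on ${\cal H}=L^2(\R^2,\C^2)$ and $\check T_h(q)$ on $L^2(\R^2)$, a vector $\Phi\in{\cal H}$ and a bounded functional $\ell$ on ${\cal H}$, all independent of $N$, with the following properties.

(a) Both families are $C^\infty$ in trace norm for $(h,q)\in[-1,1]\times\T$. Their Taylor coefficients at $h=0$ are holomorphic in a strip around real $q$. Changing $h$ to $-h$ conjugates them by a fixed reflection, which preserves $\Phi$ and $\ell$.

(b) For $h=\sqrt\hbar$ and all $L\ge1$, $\ M_L=\Tr\,(UT_h)^L-2\Tr\,(U\check T_h)^L$.

(c) Put $\Pi=\Phi\ell$ and $R_h=T_h-\Pi$. Then $\ell\Phi=1$, and for all $n\ge1$ and all real $q_1,\dots,q_n$,
\begin{gather*}
\ell\,T_0(q_n)\cdots T_0(q_1)\Phi=1,\qquad
\tr\,[T_0(q_n)\cdots T_0(q_1)]-2\tr\,[\check T_0(q_n)\cdots\check T_0(q_1)]=1,\\
\|R_0(q_n)\cdots R_0(q_1)\|+\|\check T_0(q_n)\cdots\check T_0(q_1)\|\le Cn/\Lambda(q_1,\dots,q_n).
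\end{gather*}

(d) The coefficient $\sigma_n$ of $h^2$ in $\ell R_h(q_n)\cdots R_h(q_1)\Phi$ is purely imaginary, and $\sum_{n\ge1}\langle\sigma_n\rangle=i\kappa$.
\end{lemma}

Parts (a)--(c) are proved in Appendix A, and (d) in Appendix C. Expanding $R_0=T_0-\Pi$ and using the two identities in (c), we obtain for $n\ge1$
\begin{equation}\label{zero}
\ell R_0(q_n)\cdots R_0(q_1)\Phi=0,\qquad
\tr\,[R_0(q_n)\cdots R_0(q_1)]=2\tr\,[\check T_0(q_n)\cdots\check T_0(q_1)] .
\end{equation}

\subsection{Time-ordered products}

Fix a constant $C_0$ and finitely many periodic functions, called letters, which are holomorphic in a strip and take trace class values. A sequence of letters $B_1,\dots,B_n$ is a {\it word} if
\begin{equation}\label{word}
\|B_j(q_j)\cdots B_i(q_i)\|\le C_0\,(j-i+1)^{C_0}/\Lambda(q_i,\dots,q_j)
\end{equation}
for all $i\le j$ and all real arguments. To a word we attach
$$
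\Omega=UB_n\cdots UB_1U^{-n},\qquad \sigma(q_1,\dots,q_n)=\ell B_n(q_n)\cdots B_1(q_1)\Phi .
$$
Let $X$ be multiplication by $e(q)$, and put $X_j=U^{n+1-j}XU^{-(n+1-j)}$. A smooth function $\sigma$ on $\T^n$ has two natural orderings,
$$
\overleftarrow\sigma=\sum_{m\in\Z^n}\hat\sigma(m)X_n^{m_n}\cdots X_1^{m_1},\qquad
\overrightarrow\sigma=\sum_{m\in\Z^n}\hat\sigma(m)X_1^{m_1}\cdots X_n^{m_n}.
$$
They are related by $(\overleftarrow\sigma)^*=\overrightarrow{\bar\sigma}$. For a word, $\overleftarrow\sigma=\ell\,\Omega\,\Phi$.

\begin{lemma}\label{l6}
Fix $1/\lambda<\theta<1$ and $\eps'>0$. For large even $N$, and words of any length $n$:

(a) $\|\Omega\|\le C\theta^n$. This remains true if the letters are changed by operators of sufficiently small norm, the threshold being independent of $N$ and $n$.

(b) $\|\overleftarrow\sigma-\overrightarrow\sigma\|\le C\hbar\,e^{\eps'n}$.

(c) $|N^{-1}\Tr\overleftarrow\sigma-\langle\sigma\rangle|\le C\hbar\,e^{\eps'n}$.

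(d) $|\Tr\,(\Omega U^n)|\le Ce^{\eps'n}$, and $|\Tr\,(\overleftarrow\sigma U^j)|\le Ce^{\eps'n}\sqrt{\log N}$ for $1\le j\le n$.
\end{lemma}

The proof is in Appendix B. The essential point is that the growth rate $\eps'$ is arbitrarily small. We use (b)--(d) for $n\le\log N/\log(1/\theta)$, and (a) for longer words. Splitting the sum at that length shows that, given $1\le r<\lambda$ and $\eps>0$,
\begin{equation}\label{sum}
\sum_{n\ge1}n^3r^n\min\big(N\theta^n,\,e^{\eps'n}\sqrt{\log N}\big)=O\big(N^{\log r/\log\lambda+\eps}\big)
\end{equation}
when $\theta$ is close enough to $1/\lambda$ and $\eps'$ is small enough.

\subsection{Factorization of the determinant}

\begin{proposition}\label{p7}
For large even $N$ there are $N\times N$ matrices $\widetilde U$ and $H=H^*$, with $\|H\|\le C$, such that
$$
Z(z)=e^{\psi(z)}\det(1-z\widetilde U).
$$
For any fixed $1\le r<\lambda$ and $\eps>0$, and $N$ large, $\psi$ is holomorphic on $|z|\le r$. With $\widehat U=e^{i\hbar H}U$,
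\begin{gather*}
\sup_{|z|\le r}|\psi|=O\big(N^{-1+\log r/\log\lambda+\eps}\big),\\
\|\widetilde U-\widehat U\|=O(N^{-2+\eps}),\qquad
\det\widehat U=e^{i\Theta}+O(N^{-1+\eps}).
\end{gather*}
\end{proposition}

\noindent{\it Proof.} {\bf 1.} At first let $h$ be a small parameter independent of $N$, and put
$$
\Sigma_n=\ell\,(UR_h)^n\Phi,\qquad t_n=\Tr\,(UR_h)^n-2\Tr\,(U\check T_h)^n .
$$
Take a sequence of letters $R_0$, and replace at most two of them by the first or second Taylor coefficient of $T_h$. By Lemma \ref{l5}(c) and (\ref{Lam}) the result is a word, for a fixed $C_0$. The same holds for $\check T$.

By Lemma \ref{l6}(a), the powers $(UR_h)^n$ and $(U\check T_h)^n$ and their first four derivatives in $h$ are $O(\theta^n)$ in norm and $O(N\theta^n)$ in trace norm. Powers of $n$ are absorbed because $\theta>1/\lambda$ is arbitrary. Both $\Sigma_n$ and $t_n$ are even in $h$, and they vanish at $h=0$ by (\ref{zero}). Now set $h=\sqrt\hbar$. Taylor's formula and Lemma \ref{l6}(d) give
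\begin{equation}\label{tay}
\Sigma_n=\hbar\,\overleftarrow{\sigma_n}\,U^n+O(\hbar^2\theta^n),\qquad
|t_n|\le C\hbar\,n^2\min(N\theta^n,e^{\eps'n}).
\end{equation}
Here $\sigma_n$ is a sum of at most $n^2$ functions attached to words.

\smallskip\noindent{\bf 2.} For small $z$, Lemma \ref{l5}(b) gives $Z=\det(1-zUT_h)/\det(1-zU\check T_h)^2$. We write $T_h=R_h+\Phi\ell$ and extract the determinant of $1-zUR_h$:
\begin{equation}\label{schur}
Z(z)=\exp\Big(-\sum_{n\ge1}\frac{t_nz^n}{n}\Big)\,\det\Big(1-zU-\sum_{n\ge1}z^{n+1}\Sigma_nU\Big).
\end{equation}
The last determinant has size $N$, and the right side is holomorphic for $|z|<1/\theta$. Since $\Sigma_n=O(\hbar\theta^n)$, the equation
\begin{equation}\label{fix}
\widetilde U=U+\sum_{n\ge1}\Sigma_nU\widetilde U^{-n}
\end{equation}
has, by contraction, a unique solution in a small fixed ball around $U$. It satisfies $\widetilde U=U+O(\hbar)$. Put
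$$
D_j=\sum_{n\ge j}\Sigma_nU\widetilde U^{j-n-1}=\hbar\sum_{n\ge j}\overleftarrow{\sigma_n}\,U^j+O(\hbar^2\theta^j),\qquad j\ge1 .
$$
Then $D_1-\widetilde U=-U$ and $D_{j+1}-D_j\widetilde U=-\Sigma_jU$. Hence the matrix in (\ref{schur}) equals $(1+\sum_jD_jz^j)(1-z\widetilde U)$. This proves the factorization, with
$$
\psi(z)=\sum_{j\ge1}z^j\Big(\Tr D_j-\frac{t_j}{j}\Big)+O(N\hbar^2).
$$
The bound on $\psi$ follows from (\ref{tay}), Lemma \ref{l6}(a),(d) and (\ref{sum}).

\smallskip\noindent{\bf 3.} Let $A=\sum_n\overleftarrow{\sigma_n}$, so that $\|A\|\le C$, and let $H=(A-A^*)/2i$. By (\ref{tay}) and (\ref{fix}),
$$
\widetilde U=(1+\hbar A)U+O(\hbar^2).
$$
Because $\sigma_n$ is purely imaginary, Lemma \ref{l6}(a),(b) and (\ref{sum}) give
$$
A+A^*=\sum_n\big(\overleftarrow{\sigma_n}-\overrightarrow{\sigma_n}\big)=O(N^{-1+\eps}).
$$
This is the required bound on $\widetilde U-\widehat U$. In the same way, Lemma \ref{l6}(c) and Lemma \ref{l5}(d) give $\Tr A=iN\kappa+O(N^\eps)$. Thus $\hbar\Tr H=\kappa/2\pi+O(N^{-1+\eps})$, and the value of $\det\widehat U$ follows from Proposition \ref{p3}. \hfill$\Box$

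\subsection{From matrices to polynomials}

We have no control of the level spacings of $\widehat U$. The next estimate needs none.

\begin{lemma}\label{l8}
Let $\widehat U$ be any unitary matrix of size $N\ge2$, and $\Delta(z)=\det(1-z\widehat U)$. If $\|\widetilde U-\widehat U\|\le\delta\le(N\log N)^{-1}$, then for $1\le s\le\infty$
$$
\|\det(1-z\widetilde U)-\Delta\|_s\le C\,\delta N\log N\,\|\Delta\|_s .
$$
\end{lemma}

\noindent{\it Proof.} Let $\omega_j$ be the eigenvalues of $\widehat U$ and $d_j=|1-z\omega_j|$. We expand in principal minors in an eigenbasis of $\widehat U$. A minor of size $k$ of $\widetilde U-\widehat U$ is at most $\delta^k$, so
\begin{equation}\label{minor}
|\det(1-z\widetilde U)-\Delta(z)|\le\prod_j(d_j+\delta|z|)-\prod_jd_j .
\end{equation}
Let $|z|=1$ and $\delta_0=(N\log N)^{-1}$. By convexity in $\delta$, the right side is at most $(\delta/\delta_0)\prod_j(d_j+\delta_0)$.

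Let ${\mathbb E}$ denote the mean over $y$ for the Cauchy law of scale $\delta_0$, and put $\rho=1+|y|$. Poisson's integral formula gives $\log(d_j+\delta_0)={\mathbb E}\log|d_j+iy|$. Moreover
$$
|d_j+iy|\le|1-\rho z\omega_j|=\rho\,|1-z\omega_j/\rho| .
$$
By Jensen's inequality,
$$
\prod_j(d_j+\delta_0)\le\exp(N\,{\mathbb E}\log\rho)\ {\mathbb E}\,|\Delta(z/\rho)| .
$$
Finally ${\mathbb E}\log\rho\le C\delta_0\log(1/\delta_0)\le C/N$, and the $L^s$ norm of $\Delta(z/\rho)$ is at most $\|\Delta\|_s$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorems \ref{t1} and \ref{t2}.} Since $\eps$ is arbitrary, constants and logarithms can be absorbed into $N^\eps$. Proposition \ref{p7} with $r=1$ and Lemma \ref{l8} give $\|Z-\Delta\|_s\le N^{-1+\eps}\|\Delta\|_s$.

The polynomial $\Delta$ has degree $N$ and is exactly self-inversive, with phase $\det\widehat U=e^{i\Theta}+O(N^{-1+\eps})$. In particular its coefficients of index at most $N/2$ carry at least half of $\|\Delta\|_2^2$. Parseval's identity now gives (\ref{main}).

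Applied to $\Delta$ with its own phase, the construction (\ref{P}) returns $\Delta$. Partial Fourier sums have norm $O(\log N)$ on every $L^s$. This gives the bound on $P-\Delta$ and proves Theorem \ref{t2}.

Every eigenvalue of $\widetilde U$ is within $\|\widetilde U-\widehat U\|$ of the spectrum of the normal matrix $\widehat U$. This locates the zeros of $Z$. On the circles $|z|=r^{\pm1}$, (\ref{minor}) shows that $\det(1-z\widetilde U)=\Delta(z)[1+O(N^{-1+\eps})]$. The symmetry of $\Delta$ and the bound on $\psi$ then give (\ref{fe}).

For (iii), define $\lambda_0>1$ by $\lambda_0+1/\lambda_0=K$. The number of terms of $M_L$ is the degree of $\nabla S$ as a map of $\T^L$, namely $\lambda_0^L+\lambda_0^{-L}-2$. The sum rule (\ref{hoda}) below and the Cauchy--Schwarz inequality give $|M_L|\le C\lambda_0^{L/2}$. The additional hypothesis says that $\lambda_0<\lambda^2$, so we may choose $\sqrt{\lambda_0}<r<\lambda$. Then $Z$ is bounded on $|z|=1/r$, uniformly in $N$. Extracting the coefficient of $z^{N-k}$ from (\ref{fe}) proves (iii). \hfill$\Box$

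\section{Concluding Remarks}

For the maps (\ref{hyp}), the periodic-orbit coefficients do contain the correlations which are absent from the independent model of \cite{bbl}. They keep the roots within $N^{-2+\eps}$ of ${\cal C}$, far below the mean spacing. They also make the second half of the coefficients a reflection of the first, in mean square. Imposing the self-inversive symmetry is thus asymptotically harmless in norm, provided the phase includes the constant $\kappa/2\pi$.

Several questions remain open. We have not shown that the exponent in (\ref{main}) is optimal. Analyticity and convexity are used to deform a contour, so general Anosov maps, flows and discontinuous maps are not covered. An unconditional count of the roots of $P$ on ${\cal C}$ would follow from (H1) and (H2). These concern the fine structure of the quantum spectrum, and our methods do not reach them.

\appendix
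\section{The auxiliary system}

In this appendix we prove Lemma \ref{l5}(a)--(c).

\medskip\noindent{\bf 1.} We first define the operators. Choose $\mu>0$ with $\min w>2+2\mu$. Take $\eta\in(0,1)$ so small that, on the strip $|\Im q|<3\eta$, $w$ is holomorphic, $\Re w>2+2\mu$ and $\eta|w|<\mu/2$. Let $\chi$ be smooth, odd, nondecreasing and constant for $s\ge3$, with $\chi(s)=s$ on $[-1,1]$ and $|\chi(s)|\le\min(|s|,2)$. Put
$$
\gamma(y)=y-i\eta\,\chi(hy)/h,\qquad \gamma=\gamma(y),\quad\gamma'=\gamma(y'),
$$
with $\gamma(y)=(1-i\eta)y$ when $h=0$. For $h>0$, the point $h\gamma$ runs along the fixed contour $\Gamma=\{s-i\eta\chi(s)\}$. The kernels, with output variables $(y,\zeta)$ and input variables $(y',\zeta')$, are
\begin{equation}\label{kernel}
\check T_h(q)=\frac{e^{i\pi/4}}{2\pi}\,\frac{d\gamma}{dy}\,e^{-iE_1-E_2},\qquad
T_h(q)=\sm\big(w(q+h\gamma)\big)\,\check T_h(q),
\end{equation}
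where
\begin{align*}
E_1&=\gamma^2\int_0^1\tau\,[w(q+\tau h\gamma)-2-\mu]\,d\tau+\tfrac12(\gamma-\gamma')^2+\tfrac12\mu\gamma'^2,\\
E_2&=\tfrac12[w(q+h\gamma)-2-\mu]\,\zeta^2+\tfrac12(\zeta-\zeta')^2+\tfrac12\mu\zeta'^2 .
\end{align*}
Clearly $\Re E_2\ge\mu(\zeta^2+\zeta'^2)/2$.

To bound $E_1$, write $\tilde w=w-2-\mu$ and $s=hy$. For $s>0$, integrating first along the real axis and then vertically,
$$
\Im\int_0^{s-i\eta\chi(s)}\!u\,\tilde w(q+u)\,du
=-\int_0^{\eta\chi(s)}\!\Re\,[(s-i\tau)\tilde w(q+s-i\tau)]\,d\tau\le-\tfrac12\mu\eta\,s\chi(s).
$$
The same bound holds for $s<0$. The left side is $h^2$ times the imaginary part of the first term of $E_1$. The second term has nonpositive imaginary part, because $\chi$ is monotone. The third has imaginary part $-\mu\eta\,s'\chi(s')/h^2$, with $s'=hy'$. Since $s\chi(s)/h^2\ge|y|-1$, we obtain
$$
|e^{-iE_1-E_2}|\le C\exp\big[-\tfrac12\mu\eta(|y|+|y'|)-\tfrac12\mu(\zeta^2+\zeta'^2)\big].
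$$
All derivatives of $\gamma,E_1,E_2$, including those in $h$ and $q$, grow at most polynomially. So the kernels are smooth functions of $(h,q)$ with values in the Schwartz space, and hence in the trace class.

The Taylor coefficients at $h=0$ are polynomials times Gaussians. They are holomorphic for $q$ in a narrow strip. Finally, $h\to-h$ has the same effect as $(y,y')\to(-y,-y')$. The vector $\Phi$ and the functional $\ell$ defined below are even in $y$, so (a) holds.

\medskip\noindent{\bf 2.} We prove (b) in a more general form, which is needed in Appendix B. Let $b\in N^{-1}\Z^L$ and $S_b(x)=S(x)+b\cdot x$. Let ${\cal F}_b$ be the set of $x\in\T^L$ with $\nabla S_b(x)\in\Z^L$. Let $\phi$ be periodic, bounded and holomorphic on the product of the strips. We claim that
\begin{equation}\label{poisson}
\sum_{x\in{\cal F}_b}\frac{\phi(x)\,e\big(N[S_b(x)-x\cdot\nabla S_b(x)]\big)}{\sqrt{\det S''(x)}}
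=(iN)^{-L/2}\sum_{q\in(N^{-1}\Z/\Z)^L}e(NS_b(q))\,J_\phi(q),
\end{equation}
where
\begin{align*}
J_\phi(q)&=(iN)^{L/2}\int_{\Gamma^L}e\big(-N{\cal D}(q,\xi)\big)\sqrt{\det S''(q+\xi)}\ \phi(q+\xi)\,d\xi,\\
{\cal D}(q,\xi)&=S(q)-S(q+\xi)+\xi\cdot\nabla S(q+\xi)
=\sum_t\Big[\xi_t^2\int_0^1\!\tau\,w(q_t+\tau\xi_t)\,d\tau-\xi_t\xi_{t-1}\Big].
\end{align*}
The square root is holomorphic because $\Re S''>0$.

For $q\in N^{-1}\Z^L$, set
$$
F_q(x)=e\big(N[S_b(x)+(q-x)\cdot\nabla S_b(x)]\big)\sqrt{\det S''(x)}\,\phi(x).
$$
The bracket equals $S_b(q)-{\cal D}(q,x-q)$, so $F_{q+n}(x+n)=F_q(x)$ for $n\in\Z^L$. Let $\varrho$ be the indicator of the unit cube convolved with a Gaussian density. It is entire, has Gaussian decay in horizontal strips, and satisfies $\sum_n\varrho(x+n)=1$. We evaluate $\sum_q\int_{\R^L}\varrho F_q\,dx$ in two ways.

In the variable $m=\nabla S_b(x)$, the integral is the Fourier transform of a Schwartz function at the integer point $Nq$. Poisson summation gives the left side of (\ref{poisson}).

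On the other hand, the sum equals $\sum_{q\bmod1}\sum_n\int\varrho(x+n)F_q(x)\,dx$. In the strips $F_q$ grows at most exponentially, so each integral can be moved to $q+\Gamma^L$. There, with $\xi_t=h\gamma(y_t)$ and $h=\sqrt\hbar$, the quantity $2\pi N{\cal D}$ is the sum of the exponents $E_1$ around the cycle. Hence $F_q$ is integrable on the new contour, and we may sum over $n$. This gives the right side of (\ref{poisson}).

Now insert
$$
\sqrt{\det S''}=\det S''\cdot(2\pi)^{-L/2}\int_{\R^L}e^{-\zeta\cdot S''\zeta/2}\,d\zeta
$$
and use (\ref{hill}). The quadratic form $\zeta\cdot S''\zeta/2$ is the sum of the exponents $E_2$. Therefore
\begin{equation}\label{J}
J_1(q)=\tr\,[T_h(q_L)\cdots T_h(q_1)]-2\tr\,[\check T_h(q_L)\cdots\check T_h(q_1)].
\end{equation}
Together with (\ref{path}) and (\ref{poisson}), this proves (b). At $h=0$ the right side of (\ref{J}) is $\det S''(q)$ times two Gaussian integrals, each equal to $(\det S''(q))^{-1/2}$. This is the second identity in (c).

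\medskip\noindent{\bf 3.} It remains to study products at $h=0$. Put $\nu=i(1-i\eta)^2$, which has positive real part, and $\beta=1+\mu$. Then $\check T_0={\mathsf g}_\nu\otimes{\mathsf g}_1$ and $T_0=\check T_0\otimes\sm$, where
$$
{\mathsf g}_\nu(w;y,y')=\sqrt{\nu/2\pi}\,\exp\big\{-\nu\big[\tfrac12(w-\beta)y^2-yy'+\tfrac12\beta y'^2\big]\big\}.
$$
For $u>\beta$ define
$$
\Phi_u=e^{-(u-\beta)(\nu y^2+\zeta^2)/2}\binom u1,\qquad
\ell\,\Psi=\frac{\sqrt\nu}{2\pi}\iint e^{-\beta(\nu y^2+\zeta^2)/2}\,\Psi_1(y,\zeta)\,dy\,d\zeta,
$$
where $\Psi_1$ is the first component. Gaussian integration gives $\ell\Phi_u=1$ and $T_0\Phi_u=\Phi_{w-1/u}$, and again $w-1/u>\beta$. We take $\Phi=\Phi_{\min w}$. The first identity in (c) follows.

A product of $n\ge1$ kernels ${\mathsf g}_\nu$, and the corresponding product of matrices $\sm$, have the forms
$$
\sqrt{\frac{\nu}{2\pi d}}\,\exp\Big\{-\nu\Big[\frac{u-\beta}2y^2-\frac{yy'}d+\frac{\beta-v}2y'^2\Big]\Big\},
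\qquad
d\binom u1(1,-v)-\frac1d\begin{pmatrix}0&1\\0&0\end{pmatrix}.
$$
Indeed $(u,d,v)=(w,1,0)$ for $n=1$. In both expressions, a further factor on the left changes $(u,d,v)$ into $(w-1/u,\ ud,\ v+1/ud^2)$. Thus $ud=\Lambda$ and $\lambda\le u\le\max w$. The bracket is the minimum, over the intermediate variables, of the sum of the one-step forms. It is therefore at least $\mu(y^2+y'^2)/2$, and $0\le v<\beta$.

It follows that the product of the $\check T_0$ is $O(1/\Lambda)$, and that ${\cal T}=T_0(q_n)\cdots T_0(q_1)$ is bounded. Dropping the terms in $1/d$ leaves an operator of rank one, with an error $O(1/\Lambda)$. Since $\ell\,{\cal T}\Phi=1$, we conclude that
\begin{equation}\label{rank1}
\|{\cal T}-{\cal T}\Pi{\cal T}\|\le C/\Lambda .
\end{equation}

Put $\Phi^{(i)}=T_0(q_n)\cdots T_0(q_{i+1})\Phi$ and $\ell^{(i)}=\ell\,T_0(q_i)\cdots T_0(q_1)$. Apply (\ref{rank1}) to subproducts and use the first identity in (c). For $j<i$ this gives
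$$
\|\Phi^{(j)}-\Phi^{(i)}\|\le C/\Lambda(q_{i+1},\dots,q_n),\qquad
\|\ell^{(i)}-\ell^{(j)}\|\le C/\Lambda(q_1,\dots,q_j).
$$
Now expand the product of the factors $T_0-\Pi$. Up to sign, a term depends only on the positions of its first and last $\Pi$. These terms cancel unless the two positions are equal or adjacent. Rearranging what is left,
$$
R_0(q_n)\cdots R_0(q_1)={\cal T}-\Phi^{(1)}\ell^{(n-1)}-\sum_{i=2}^n\big(\Phi^{(i)}-\Phi^{(1)}\big)\big(\ell^{(i-1)}-\ell^{(i-2)}\big).
$$
Each term of the sum is $O(1/\Lambda)$ by (\ref{Lam}). So is the first difference, because ${\cal T}\Pi{\cal T}=\Phi^{(0)}\ell^{(n)}$. This completes the proof of (c).

\section{Estimates for words}

We prove Lemma \ref{l6}. Semiclassical calculus is applied only over a fixed number $m$ of steps, and the resulting inequalities are iterated. Powers of $n$ are absorbed by decreasing $\eps'$.

\medskip\noindent{\bf 1.} Let $Y$ be the shift $Y\varphi(q)=\varphi(q-1/N)$. From (\ref{U}),
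\begin{equation}\label{exact}
U^{-1}YU=X,\qquad U^{-1}X^lU=e\big(N[W(q+l/N)-W(q)]\big)\,Y^{-l}.
\end{equation}
For a smooth function $F$ on $\T^2$, possibly operator-valued, let $\Op F=\sum_kX^{k_1}Y^{k_2}\otimes\hat F(k)$. The following standard rules (cf.\ \cite{bdb}) come from (\ref{exact}), the relation $XY=e(1/N)YX$, and the rapid decay of Fourier coefficients. For fixed symbols,
\begin{equation}\label{egorov}
\begin{gathered}
\Op F\,\Op F'=\Op(FF')+O(\hbar),\qquad(\Op F)^*=\Op(F^*)+O(\hbar),\\
U^{-1}(\Op F)\,U=\Op(F\circ f)+O(\hbar).
\end{gathered}
\end{equation}
Applying the first two rules to the square root of $2\sup\|F\|^2-F^*F$ gives
\begin{equation}\label{norm}
\|\Op F\|\le2\sup\|F\|\qquad\hbox{for }N\ge N_0(F).
\end{equation}
For $m$ consecutive letters of a word,
\begin{equation}\label{block}
UB_{j+m}\cdots UB_{j+1}=U^m\Op{\cal B}+O_m(\hbar),\qquad{\cal B}=B_{j+m}(q_{m-1})\cdots B_{j+1}(q_0).
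\end{equation}
For each $m$ there are only finitely many such blocks. By (\ref{word}), (\ref{Lam}) and (\ref{norm}), their norms are at most $\theta^m/2$ when first $m$ and then $N$ are large. Cutting a word into blocks proves (a), with its stability statement.

\medskip\noindent{\bf 2.} For an operator $\Xi$, put $|\Xi|_1=\|[X,\Xi]\|+\|[Y,\Xi]\|$. Let $F$ be smooth and scalar, with $\|\nabla F\|_\infty\le1$ and $\|F\|_{C^4}\le2^m$, where $m\ge1$. We claim that, for $N\ge N_0(F)$ and every $\Xi$,
\begin{equation}\label{lip}
\|[\Op F,\Xi]\|\le Cm\,|\Xi|_1+C_F\,\hbar\,\|\Xi\|,
\end{equation}
with $C$ absolute. The argument adapts the factorization of divided differences in \cite{apps}.

First consider any trigonometric polynomial $F$ of degree $d\ge1$ in each variable. Interpolation in $q'$ at the points $s\in(2d+1)^{-1}\Z/\Z$ gives
$$
F(q,p)-F(q',p)=[e(q)-e(q')]\sum_su_s(q,p)\,v_s(q'),
$$
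$$
u_s=\frac{F(q,p)-F(s,p)}{e(q)-e(s)},\qquad v_s=\frac1{2d+1}\sum_{|l|\le d}e(l(q'-s)).
$$
Here $\sum_s|v_s|^2=1$. By Bernstein's inequality $|u_s|\le C\|F\|_\infty\min(d,|q-s|^{-1})$, so $\sum_s|u_s|^2\le Cd^2\|F\|_\infty^2$. There is a similar formula for $F(q',p)-F(q',p')$, by interpolation in $p$.

Quantize the functions of $(q,p)$ on the left of $\Xi$ and those of $(q',p')$ on its right. Up to $O_F(\hbar)\|\Xi\|$, this expresses $[\Op F,\Xi]$ as $\sum_s\Op u_s\,[X,\Xi]\,\Op v_s$ plus a similar sum with $[Y,\Xi]$. Apply (\ref{norm}) to the row $(u_s)$ and the column $(v_s)$. The two sums are then bounded by $Cd\,\|F\|_\infty|\Xi|_1$.

For the function $F$ in (\ref{lip}), use a smooth dyadic decomposition in frequency. The piece at frequency $2^j$ has sup norm $O(2^{-j})$, so each $j\le m$ contributes at most $C|\Xi|_1$. The remainder contributes at most $C\sum_{|k|\ge2^m}|k|\,|\hat F(k)|\,|\Xi|_1\le C|\Xi|_1$. This proves (\ref{lip}).

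\medskip\noindent{\bf 3.} Let $\Omega_j$ be the operator attached to the first $j$ letters of a word, with $\Omega_0=1$. The main estimate is
\begin{equation}\label{comm}
|\Omega_j|_1\le C\hbar\,e^{\eps'j}.
\end{equation}
By (\ref{egorov}), (\ref{block}) and (a), the commutators of $X$ and $Y$ with $\Omega_{j+m}$ are unitarily conjugate to
$$
\Op{\cal B}\ [\Op F,\Omega_j]+O_m(\hbar),\qquad F=e(q_m)\ \hbox{ or }\ F=e(q_{m-1}).
$$
Put $\rho=1/\Lambda(q_0,\dots,q_{m-1})$. Then $\|{\cal B}/\rho\|\le C_0m^{C_0}$, and the last expression equals
$$
\Op({\cal B}/\rho)\,\Big\{[\Op(\rho F),\Omega_j]-[\Op\rho,\Omega_j]\Op F\Big\}+O_m(\hbar).
$$
For $0\le t\le m$ we have $|\nabla q_t|\le C\Lambda(q_0,\dots,q_{t-1})\le C\lambda^{t-m}/\rho$. Each partial derivative of $\log\Lambda$ is bounded, by (\ref{Lam}). Hence $\rho$ and $\rho F$ have gradients bounded independently of $m$. Their $C^4$ norms are at most $C^m$, by the chain rule. So (\ref{norm}) and (\ref{lip}) give
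$$
|\Omega_{j+m}|_1\le Cm^{C_0+1}\,|\Omega_j|_1+C_m\hbar ,
$$
with $C$ independent of $m$. Also $|\Omega_j|_1=O_m(\hbar)$ for $j<m$. Choosing $m$ with $Cm^{C_0+1}<e^{\eps'm}$ and iterating proves (\ref{comm}).

\medskip\noindent{\bf 4.} To prove (b), we reverse the order one factor at a time. Put
$$
O_j=\sum_m\hat\sigma(m)\,(X_j^{m_j}\cdots X_1^{m_1})(X_{j+1}^{m_{j+1}}\cdots X_n^{m_n}),
$$
so that $O_1=\overrightarrow\sigma$ and $O_n=\overleftarrow\sigma$. Write $\hat B_j(l)=\sum_is_{li}\,v_{li}v'_{li}$, with unit vectors $v_{li}$, unit functionals $v'_{li}$ and $s_{li}\ge0$. Smoothness in trace norm gives $\sum_{l,i}|l|s_{li}\le C$. Then
$$
O_j-O_{j-1}=\sum_{l,i}s_{li}\ U^{n+1-j}\,[X^l,\,v'_{li}\Omega_{j-1}\Phi]\,U^{-(n+1-j)}\ \overrightarrow{\tau_{li}},
$$
where $\tau_{li}=\ell B_n\cdots B_{j+1}v_{li}$ is a function of the last $n-j$ variables. The adjoint of $\overrightarrow{\tau_{li}}$ is a time-ordered product of the complex conjugate letters. It is bounded by Step 1, which used only smoothness and (\ref{word}). The commutator is at most $C|l|\hbar e^{\eps'n}$ by (\ref{comm}). Summing over $j$ gives (b).

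\medskip\noindent{\bf 5.} For (c), expand
$$
\Omega_j\Phi=\sum_kX^{k_1}Y^{k_2}\otimes\hat y_j(k),\qquad-N/2<k_1,k_2\le N/2,
$$
and let $y_j(q,p)$ be the vector-valued trigonometric polynomial with these coefficients. By Parseval's identity, the inequality $|1-e(k_i/N)|\ge4|k_i|/N$, and (\ref{comm}),
\begin{equation}\label{H1}
\|y_j\|_{L^2}\le C,\qquad\|y_j\|_{H^1}\le Ce^{\eps'j}.
\end{equation}
Let $\tau_j=\ell B_n(q_{n-j-1})\cdots B_{j+1}(q_0)$, a function on $\T^2$. Then $\tau_n=\ell$ and $\tau_j=(\tau_{j+1}\circ f)B_{j+1}(q)$. From (\ref{word}), (\ref{Lam}) and the bound on $\nabla q_t$, we have $\|\tau_j\|_{C^1}\le Cn^C$. Moreover
$$
\int\tau_0y_0=\langle\sigma\rangle,\qquad\int\tau_ny_n=N^{-1}\Tr\overleftarrow\sigma .
$$
So it suffices to prove, with $\tau=\tau_{j+1}$, $B=B_{j+1}$ and $y=y_j$, that
\begin{equation}\label{bil}
\Big|\int\tau\,y_{j+1}-\int(\tau\circ f)\,B\,y\Big|\le C\hbar\,\|\tau\|_{H^1}\|y\|_{H^1}.
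\end{equation}
Since $\|y_{j+1}\|_{L^2}\le C\|y\|_{L^2}$, we may remove from $\tau$ the frequencies with $\max|k_i|\ge N/2$, at an admissible cost. Write $\tau=\sum_le(lq)\tau^l(p)$ and $y=\sum_ly^l(q)e(lp)$. By (\ref{exact}) and the relation $\Omega_{j+1}=UB\Omega_jU^{-1}$, the two integrals in (\ref{bil}) are respectively
\begin{gather*}
\sum_l\frac1N\sum_{q\in N^{-1}\Z/\Z}\tau^l(q-l/N)\,e\big(N[W(q)-W(q-l/N)]\big)\,B(q)\,y^l(q),\\
\sum_l\int_\T\tau^l(q)\,e(lW'(q))\,B(q)\,y^l(q)\,dq .
\end{gather*}
We pass from the first to the second in three steps. Replacing the Riemann sum by an integral costs $1/N$ times the $L^1$ norm of the derivative, and the phase has derivative $O(|l|)$. Changing the phase costs a factor $O(l^2/N)$. Removing the shift changes $\tau^l$ by at most $|l|\,\|\partial\tau^l\|_{L^2}/N$ in $L^2$. For each $l$ the total error is at most
$$
C\hbar\,\big[(1+|l|)\|\tau^l\|_{L^2}+\|\partial\tau^l\|_{L^2}\big]\big[(1+|l|)\|y^l\|_{L^2}+\|\partial y^l\|_{L^2}\big].
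$$
The Cauchy--Schwarz inequality gives (\ref{bil}), and hence (c).

\medskip\noindent{\bf 6.} For (d) we need a form of the Hannay--Ozorio de Almeida sum rule \cite{hoda}. If $b\in N^{-1}\Z^n$ vanishes except at the sites $1$ and $n$, then
\begin{equation}\label{hoda}
\sum_{x\in{\cal F}_b}\frac1{\Lambda(x_1,\dots,x_n)}\le C .
\end{equation}
Indeed, $\nabla S_b$ is injective on $\R^n$ and is Lipschitz in the sup norm, uniformly in $n$. So the points of ${\cal F}_b$ are separated by a fixed distance in that norm. Each of them is an orbit segment of $f$, since the equation of motion holds at all interior sites. The sets of initial conditions which follow these segments within a small fixed distance are therefore disjoint. By the volume lemma of Bowen and Ruelle \cite{br}, such a set has area at least a constant divided by the unstable Jacobian along the segment. That Jacobian is at most $C\Lambda$, and (\ref{hoda}) follows.

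Next we show that, for any bounded operator $Q$ on the space of the letters and any $k\in\Z^2$,
\begin{equation}\label{weyl}
\big|\Tr\,(UB_n\cdots UB_1\,Q\,X^{k_1}Y^{k_2})\big|\le Cn^C\|Q\| .
\end{equation}
Put $\phi(x)=\tr\,[B_n(x_n)\cdots B_1(x_1)Q]$. Define $b$ by $Nb\cdot x=k_1x_1+k_2x_n$. By (\ref{path}) and $YU=UX$, the trace in (\ref{weyl}) is $(iN)^{-n/2}\sum_qe(NS_b(q))\phi(q)$.

Repeat the construction of Appendix A with $\eta$ so small that the letters are holomorphic and bounded on its strip. Tensor the two kernels (\ref{kernel}) with $B_j(q+h\gamma)$, and call the results ${\bf T}_{h,j}$ and $\check{\bf T}_{h,j}$. Their kernels are Schwartz functions with trace class values, so they are again smooth trace class families. Define
$$
\Psi(h)=\Tr\,(U{\bf T}_{h,n}\cdots U{\bf T}_{h,1}QX^{k_1}Y^{k_2})-2\Tr\,(U\check{\bf T}_{h,n}\cdots U\check{\bf T}_{h,1}QX^{k_1}Y^{k_2}).
$$
By the second identity of Lemma \ref{l5}(c), $\Psi(0)$ is the trace in (\ref{weyl}). By the computation leading to (\ref{J}), $\Psi(\sqrt\hbar)$ is the right side of (\ref{poisson}). The left side of (\ref{poisson}) is at most $Cn^C\|Q\|$, by (\ref{hoda}) and the bounds $|\phi|\le Cn^{C_0}\|Q\|/\Lambda$ and $\det S''\ge1/C$.

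At $h=0$ the new factors are $T_0\otimes B_j$ and $\check T_0\otimes B_j$. They form words, because products of $T_0$ and of $\check T_0$ are bounded. By (a), all their subproducts with $U$ remain bounded for small $h$. Estimating one factor in trace norm gives $|\Psi''(h)|\le CNn^2\|Q\|$. Since $\Psi$ is even, $|\Psi(\sqrt\hbar)-\Psi(0)|\le Cn^2\|Q\|$. This proves (\ref{weyl}).

The first bound in (d) is the case $Q=1$, $k=0$. For the second, use the expansion of Step 5:
$$
\Tr\,(\overleftarrow\sigma U^j)=\sum_k\Tr\,(UB_n\cdots UB_{n-j+1}\,Q_k\,X^{k_1}Y^{k_2}),\qquad Q_k=\hat y_{n-j}(k)\,\ell .
$$
By the Cauchy--Schwarz inequality, $\sum_k\|\hat y_{n-j}(k)\|\le C\sqrt{\log N}\,\|y_{n-j}\|_{H^1}$. Now (\ref{H1}) and (\ref{weyl}) complete the proof of Lemma \ref{l6}.

\section{Computation of the phase}

We prove Lemma \ref{l5}(d) and Proposition \ref{p3}.

\medskip\noindent{\bf 1.} Let $c_n(q_1,\dots,q_n)$ be the coefficient of $h^2$ in $\ell\,T_h(q_n)\cdots T_h(q_1)\Phi$. Expand $T_h=\Pi+R_h$. By (\ref{zero}) and parity, each maximal run of factors $R_h$ contributes $O(h^2)$. Therefore
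\begin{equation}\label{runs}
c_n=\sum_{1\le i\le j\le n}\sigma_{j-i+1}(q_i,\dots,q_j).
\end{equation}

We now compute $c_n$ directly. In this step, $G$ is the inverse of the finite tridiagonal matrix with diagonal $\min w,\,w(q_1),\dots,w(q_n)$ and neighbouring entries $-1$. The matrices $\sm$ and the integrals over $\zeta$ together produce the square root of its determinant, with $q_t$ replaced by $q_t+h\gamma_t$. Expand this square root and the exponents $E_1$ in $h$. To second order, the result is the Gaussian mean of $\exp(hF_1+h^2F_2)$, where $\gamma_s\gamma_t$ has mean $-iG_{st}$ and
\begin{align*}
F_1&=\sum_tw'_t\Big(-\frac i3\gamma_t^3+\frac12G_{tt}\gamma_t\Big),\\
F_2&=\sum_tw''_t\Big(-\frac i8\gamma_t^4+\frac14G_{tt}\gamma_t^2\Big)-\frac14\sum_{s,t}w'_sw'_tG_{st}^2\gamma_s\gamma_t .
\end{align*}
Here $w'_t=w'(q_t)$ and $w''_t=w''(q_t)$. By Wick's rule, the means of $F_2$ and $F_1^2/2$ are
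$$
\frac i8\sum_tw''_tG_{tt}^2+\frac i4\sum_{s,t}w'_sw'_tG_{st}^3
\qquad\hbox{and}\qquad
-i\sum_{s,t}w'_sw'_t\Big(\frac13G_{st}^3+\frac18G_{ss}G_{st}G_{tt}\Big).
$$
Hence
\begin{equation}\label{wick}
c_n=\frac i8\sum_tw''_tG_{tt}^2-i\sum_{s,t}w'_sw'_t\Big(\frac1{12}G_{st}^3+\frac18G_{ss}G_{st}G_{tt}\Big).
\end{equation}
Up to sign, this is the familiar first correction to stationary phase (cf.\ \cite{ga}). It is purely imaginary. By (\ref{runs}) and induction, so is every $\sigma_n$.

Since $\sigma_n$ decays exponentially and $f$ preserves area, (\ref{runs}) gives $\langle c_n\rangle/n\to\sum_j\langle\sigma_j\rangle$. As $w>2$, the Neumann series for $G$ around its diagonal converges geometrically. So $G_{st}$ decays exponentially, and it differs from the entry of the doubly infinite inverse by a term exponentially small in the distance to the ends. Thus (\ref{wick}) gives $\langle c_n\rangle/n\to i\kappa$, which proves Lemma \ref{l5}(d).

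\medskip\noindent{\bf 2.} Replace $V$ by $gV$, and let $G^0$ be the doubly infinite inverse at $g=0$. Then
$$
G^0_{00}=(K^2-4)^{-1/2},\qquad G_{00}=G^0_{00}-g\sum_t(G^0_{0t})^2V''(q_t)+O(g^2).
$$
The term of order $g$ in (\ref{kappa}) vanishes, because $\int V''''=0$. For $t\ne0$, the pair $(q_0,q_t)$ is uniformly distributed under the linear map, so these terms contribute $o(g^2)$. The terms with $t=0$ give
$$
g^2(G^0_{00})^3\Big[-\frac14\int V''''V''-\frac5{24}\int V'''^{\,2}\Big]=\frac{g^2}{24}(G^0_{00})^3\int V'''^{\,2},
$$
which is (\ref{weak}).

\medskip\noindent{\bf 3.} By Vandermonde's formula, the matrix $N^{-1/2}e(-jk/N)$ has determinant $e(-(N-1)(3N-2)/8)$. The factor $i^{-1/2}$ in (\ref{U}) contributes $e(-N/8)$. Since $V$ is analytic,
$$
N\sum_{j=0}^{N-1}W(j/N)=\frac{K(N-1)(2N-1)}{12}+N^2\int_\T V+O(e^{-cN}).
$$
Multiplying the three factors and comparing with (\ref{Theta}) completes the proof of Proposition \ref{p3}.

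\end{document}
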